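# Sharp KKT Residual Bounds for Smoothing SAA with Difference-of-Convex Objective and Non-smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the KKT points of the smoothed sample average approximation of Lin, Luo and Zhang satisfy the KKT conditions of the smoothed true problem. Let $N$ be the sample size and $\epsilon$ the smoothing parameter. We assume that the smoothed integrand has gradients of norm at most one and is a difference of uniformly Lipschitz convex functions with $O(1/\epsilon)$-Lipschitz gradients. We also assume that the smoothed feasible sets in $R^n$ have the covering numbers of an $m$-dimensional set. On a compact set, a residual above $\delta$ then has probability $O\big(\epsilon^{-D}(1-(\delta-\tau)^2)^{N/2}\big)$ for each $\tau\in(0,\delta)$, where
$$D=\sum_{i=1}^{n-1}2^{-\lceil i/m\rceil}.$$
For all $1\le m<n$ we construct a problem for which, under convolution smoothing, $D$ cannot be lowered. It has a convex integrand and $n-m$ Lipschitz equality constraints satisfying the Jourani constraint qualification. Its largest residual is asymptotic in probability to $\sqrt{2D\ln(1/\epsilon_N)/N}$ whenever $\epsilon_N\to0$ and $\ln(1/\epsilon_N)=o(N)$.

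**Key Words.** Non-smooth constraints, smoothing, sample average approximation, KKT residual, covering number, lower bound.

**Mathematics Subject Classification.** 90C15, 90C30, 52A41, 60F10.

## 1 Introduction

In [11], Lin, Luo and Zhang extend the method of Xu and Zhang [19] to the problem
$$\min\ \mathbb E[f(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X,\ \ g(x)\le0,\ \ h(x)=0,\tag{1.1}$$
where $\mathcal X\subseteq R^n$ is closed and $f(\cdot,\xi)$, $g$ and $h:R^n\to R^q$ are locally Lipschitz. They pass first to the smoothed problem
$$\min\ \mathbb E[\hat f(x,\xi,\epsilon)]\quad\text{s.t.}\quad x\in\mathcal X,\ \ \hat g(x,\epsilon)\le0,\ \ \hat h(x,\epsilon)=0,\tag{1.2}$$
and then, with independent copies $\xi^1,\dots,\xi^N$ of $\xi$, to its sample average approximation (SAA)
$$\min\ \frac1N\sum_{i=1}^N\hat f(x,\xi^i,\epsilon)\quad\text{s.t.}\quad x\in\mathcal X,\ \ \hat g(x,\epsilon)\le0,\ \ \hat h(x,\epsilon)=0.\tag{1.3}$$

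For optimal values, [11, Theorem 4.3] gives an error probability $C(\delta)e^{-N\beta(\delta)}$, however fast $\epsilon$ decreases. For Karush-Kuhn-Tucker (KKT) points, [11, Theorem 4.1] gives convergence from (1.3) to (1.2) with $\epsilon$ fixed, and no rate. We ask how far the second result can be improved towards the first.

Suppose that the feasible set is $m$-dimensional and that the smoothed gradients are $O(1/\epsilon)$-Lipschitz. A union bound over a net of mesh proportional to $\epsilon$ then gives an exponential estimate with prefactor $\epsilon^{-m}$. See [9, 12] for related unconstrained bounds. Results that involve no smoothing parameter are known for graphical convergence [5] and under structural conditions on the integrand [15, 18].

Convexity alone does not remove the difficulty. Tian and Royset [17] show that the uniform law of large numbers for subdifferentials fails for bivariate random convex functions. Areces, Duchi and Sommers [1] obtain such a failure at an empirical minimizer. To our knowledge, the optimal power of $\epsilon$ for convex or difference-of-convex integrands has not been determined.

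Under Assumptions 2.1 and 2.2 below, we show that for $m<n$ this power is
$$D=D(m,n):=\underbrace{\tfrac12+\dots+\tfrac12}_{m}+\underbrace{\tfrac14+\dots+\tfrac14}_{m}+\underbrace{\tfrac18+\dots+\tfrac18}_{m}+\cdots\qquad(n-1\text{ terms}).\tag{1.4}$$
The upper bound is Theorem 4.1, and the matching example is Theorem 4.2. Since $D<m$, the net estimate is never sharp for these integrands.

The exponent depends on the number of non-smooth equations even when the dimension of the feasible set is fixed. For a feasible curve, for instance, $D=1-2^{1-n}$. In general $D(m,n)$ increases to $m$ as $n\to\infty$. In contrast, the exponent is at most $(m-1)/2$ for affine equations with $m\ge2$, and at most $m/2$ for the linear complementarity constraints of Section 5.

Here is the mechanism behind (1.4). On an interval of length $a$, a convex function of bounded slope can have about $\sqrt{a/\epsilon}$ pieces of height $\epsilon$, each of length $\sqrt{a\epsilon}$. A Lipschitz constraint can make a further coordinate zigzag inside every piece, and the subdivision then starts again with $\sqrt{a\epsilon}$ in place of $a$. One coordinate is reserved for the kink of the integrand. Our main task is to prove that no other arrangement does better.

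The construction develops the idea in [17] of placing many separate random perturbations along one kink. The upper bound uses Macbeath-type regions and Minty's parametrization [13]. It pairs primal and dual volumes, as Arya, da Fonseca and Mount [2] do in polytope approximation, where the exponent $(n-1)/2$ is classical [3, 7]. We have not found the exponent (1.4) in that literature.

## 2 Preliminaries

Throughout, $n\ge2$, $m\in\{1,\dots,n\}$ and $\epsilon\in(0,1]$. We write $B(x,r)$ for the closed Euclidean ball, $B(r):=B(0,r)$, and $M^\circ$ for the polar of a set $M$. The average over $\xi^1,\dots,\xi^N$ is denoted by $\mathbb E_N$. Positive constants $c$ and $C$ may change from line to line and never depend on $N$ or $\epsilon$. Probabilities are outer probabilities where necessary.

Let $\mathfrak F(\epsilon)$ be the common feasible set of (1.2) and (1.3). For $x\in\mathfrak F(\epsilon)$, define the convex cone
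$$\mathcal N_\epsilon(x):=\big\{\nabla_x\hat g(x,\epsilon)^T\lambda+\nabla_x\hat h(x,\epsilon)^T\mu\ \big|\ \lambda\ge0,\ \lambda^T\hat g(x,\epsilon)=0,\ \mu\in R^q\big\}+\mathcal N_{\mathcal X}(x),$$
where $\mathcal N_{\mathcal X}$ is the Clarke normal cone. Then $x$ is a KKT point of (1.3) if $0\in\mathbb E_N[\nabla_x\hat f(x,\xi,\epsilon)]+\mathcal N_\epsilon(x)$. We fix a compact set $\mathcal C\subset R^n$.

**Definition 2.1** The residual of $x\in\mathfrak F(\epsilon)$ in problem (1.2) is
$$\operatorname{res}_\epsilon(x):=\operatorname{dist}\big(0,\ \mathbb E[\nabla_x\hat f(x,\xi,\epsilon)]+\mathcal N_\epsilon(x)\big).$$
We let $\mathcal R(N,\epsilon)$ be the supremum of $\operatorname{res}_\epsilon$ over the KKT points of (1.3) in $\mathcal C$, and set it to zero if there are none.

The following assumptions are to hold with a constant $L\ge1$ independent of $\xi$ and $\epsilon$.

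**Assumption 2.1** We have $\|\nabla_x\hat f\|\le1$ and $\hat f=\varphi_1-\varphi_2$. Each $\varphi_i$ is measurable in $\xi$, and is convex, differentiable and $L$-Lipschitz in $x\in R^n$, with an $(L/\epsilon)$-Lipschitz gradient.

**Assumption 2.2** We have $\mathcal C\subset B(L)$. For $\epsilon\le r\le1$, the set $\mathfrak F(\epsilon)\cap\mathcal C$ can be covered by $Lr^{-m}$ balls of radius $r$.

The *convolution smoothing* of a Lipschitz map $F$ is
$$\hat F(x,\epsilon):=\int F(x-\epsilon w)\chi(w)\,dw,$$
where $\chi$ is a fixed smooth even probability density supported in $B(1)$. It satisfies the gradient consistency of [11], because its Jacobians are averages of nearby Jacobians of $F$. It gives Assumption 2.1 whenever $f(\cdot,\xi)$ is 1-Lipschitz and is a difference of uniformly Lipschitz convex functions.

Assumption 2.2 always holds with $m=n$. It holds with a smaller $m$ if the sets $\mathfrak F(\epsilon)\cap\mathcal C$ lie in boundedly many uniformly Lipschitz graphs over $R^m$. We impose it directly and do not derive it from a constraint qualification.

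When $\mathcal X=R^n$ and there are no inequalities, the Jourani constraint qualification (JCQ) of [11] says that every matrix in the Clarke Jacobian $\partial h(x)$ has rank $q$.

We use the following known results.

**Lemma 2.1** ([16]) *A convex body $M=-M$ in $R^n$ satisfies $\mathcal E\subset M\subset\sqrt n\,\mathcal E$ for some ellipsoid $\mathcal E$ centered at the origin. Every convex body $K$ contains a translate of $(K-K)/(n+1)$.*

**Lemma 2.2**

(i) ([8, Theorems 2 and 4]) *If $|W|\le1$, then $\operatorname{Prob}\{|\mathbb E_NW-\mathbb EW|>s\}\le2e^{-Ns^2/2}$. The expectation of a convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement.*

(ii) ([4, Corollary 5.1]) *Let $\mathcal U$ be a pointwise measurable class whose members satisfy $|U|\le2$ and $\mathbb EU^2\le\sigma^2\le4$. Let $A\ge e$ and $v\ge1$. Suppose that, for every finitely supported probability measure $\nu$ and every $u\in(0,1]$, the class has a $2u$-net in $L^2(\nu)$ of size at most $(A/u)^v$. Then, with $\Lambda:=v\ln(2A/\sigma)$ and a universal constant $C$,*
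$$\mathbb E\sup_{U\in\mathcal U}|\mathbb E_NU-\mathbb EU|\le C\big(\sigma\sqrt{\Lambda/N}+\Lambda/N\big).$$

(iii) (Kolmogorov; see [10, Lemma 8.1]) *For each $N$, let $W_{N,1},\dots,W_{N,N}$ be independent and identically distributed in $[-1,1]$ with mean $\sigma_N>0$. If their variance tends to one, $\sigma_N\to0$ and $N\sigma_N^2\to\infty$, then*
$$\operatorname{Prob}\Big\{\sum_iW_{N,i}\le0\Big\}\ge\exp\big(-(1+o(1))N\sigma_N^2/2\big).$$

## 3 Covering Analysis for Smoothing Approach

In this section we count the essentially different random gradients that a smoothed convex integrand can have on an $m$-dimensional set. We begin with the inequality that produces (1.4). Put
$$\psi_\beta(\alpha):=\min\{\alpha,\ \max(\beta-\alpha,0)\},\qquad K:=\lfloor(n-1)/m\rfloor .$$

**Lemma 3.1** *For any $\alpha_2,\dots,\alpha_n\in[0,\frac12]$, there is $\beta\in\{1,2^{-1},\dots,2^{-K}\}$ such that*
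$$m(1-\beta)+\sum_{i=2}^n\psi_\beta(\alpha_i)\le D.\tag{3.1}$$

**Proof.** Set $w_0:=2^{-K}$ and $w_k:=2^{k-1-K}$ for $1\le k\le K$. Then $w_0+\dots+w_k=2^{k-K}$, so the weights sum to one.

The function $\Psi:=\sum_kw_k\psi_{2^{-k}}$ vanishes at $0$ and is linear between consecutive points of $\{0,2^{-K-1},2^{-K},\dots,2^{-1}\}$. At $\alpha=2^{-k-1}$, the value $\psi_{2^{-l}}(\alpha)$ equals $\alpha$ for $l\le k$ and zero for $l>k$. Hence $\Psi(2^{-k-1})=2^{-K-1}$, and $\Psi\le2^{-K-1}$ on $[0,\frac12]$.

Since $\sum_kw_k2^{-k}=2^{-K}+K2^{-K-1}$, the weighted average of the left side of (3.1) is at most
$$m(1-2^{-K})+(n-1-Km)2^{-K-1}=D.\qquad\blacksquare$$

**Theorem 3.1** *Let $\varphi(\cdot,\xi)$ be convex, differentiable and $L$-Lipschitz on $R^n$, with an $(L/\epsilon)$-Lipschitz gradient, and let $\varphi$ be measurable in $\xi$. Suppose that $S\subset B(L)$ can be covered by $Lr^{-m}$ balls of radius $r$ whenever $\epsilon\le r\le1$. For a probability measure $\nu$, put*
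$$\rho(x,y):=\int\|\nabla_x\varphi(x,\xi)-\nabla_x\varphi(y,\xi)\|\,d\nu(\xi).$$
*If $0<\eta\le1$ and distinct points of $A\subset S$ have $\rho$-distance greater than $\eta$, then*
$$|A|\le C\eta^{-3n}\epsilon^{-D},$$
*where $C$ depends only on $n$ and $L$.*

**Proof.** Define
$$\Phi(x):=\int[\varphi(x,\xi)-\varphi(0,\xi)]\,d\nu(\xi)+\tfrac12\|x\|^2,$$
and let $\Phi^*$ be its conjugate. We use the notation
$$\Delta_u(x):=\Phi(x+u)+\Phi(x-u)-2\Phi(x),\qquad \operatorname{gap}(x,p):=\Phi(x)+\Phi^*(p)-p^Tx\ge0,$$
$$M_t(x):=\{u\mid\Delta_u(x)\le t\},\qquad \partial_t\Phi(x):=\{p\mid\operatorname{gap}(x,p)\le t\}.$$
Note that $\operatorname{gap}(x,\nabla\Phi(y))=\Phi(x)-\Phi(y)-\nabla\Phi(y)^T(x-y)$ and
$$\operatorname{gap}(x+u,p)+\operatorname{gap}(x-u,p)=\Delta_u(x)+2\operatorname{gap}(x,p).\tag{3.2}$$
Moreover, $\|u\|^2\le\Delta_u(x)\le(2L/\epsilon)\|u\|^2$. Thus $M_t(x)$ is a symmetric convex body with
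$$B\big(\sqrt{t\epsilon/(2L)}\big)\subset M_t(x)\subset B(\sqrt t).\tag{3.3}$$
We will attach disjoint cells to the points of $A$ and compare their volumes.

(i) *We first choose a height for each point.* Put $\theta:=\eta/(32n)$. For $x\in A$, let $t=t(x)$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that $B(t/\theta)\subset M_t(x)$. By (3.3), this number exists and
$$\theta^2\epsilon/(4L)\le t\le1/2.\tag{3.4}$$
Write $M:=M_t(x)$. Since $M\subset M_{2t}(x)$, maximality shows that $M$ does not contain $B(2t/\theta)$. The semi-axes $a_1\le\dots\le a_n$ of an ellipsoid $\mathcal E$ with $\mathcal E\subset M\subset\sqrt n\,\mathcal E$ therefore satisfy
$$t\le a_1<2t/\theta,\qquad a_n\le\sqrt t.\tag{3.5}$$

(ii) *We next construct the cells.* For $0<r\le1$, let
$$\Omega(x,r):=\Big\{\frac{x+u}r+p\ \Big|\ u\in\tfrac12M\cap B(r),\ p\in\partial_t\Phi(x)\Big\}.$$
We claim that, for fixed $r$, the cells of distinct points of $A$ are disjoint.

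For a differentiable convex function $\phi$, add the gradient inequality at $y$, evaluated at $x'\pm w$, to the gradient inequality at $x'$, evaluated at $x'\mp w$. This gives
$$|(\nabla\phi(y)-\nabla\phi(x'))^Tw|\le\big[\phi(x')-\phi(y)-\nabla\phi(y)^T(x'-y)\big]+\big[\phi(x'+w)+\phi(x'-w)-2\phi(x')\big].$$
Take $\phi=\varphi(\cdot,\xi)$ and $w=ae_k$, where $a:=t/(2\theta)$ and $e_k$ is a coordinate vector. Integrating and summing over $k$, we get
$$\rho(x',y)\le\frac1a\sum_{k=1}^n\big[\operatorname{gap}(x',\nabla\Phi(y))+\Delta_{ae_k}(x')\big]\qquad\text{for all }x',y.\tag{3.6}$$
Here the quadratic term of $\Phi$ only increases the right side.

Now let $z=x'/r+p\in\Omega(x,r)$, where $x'=x+u$. By (3.2), the function $\operatorname{gap}(\cdot,\nabla\Phi(x))$ takes values in $[0,t]$ on $x+M$. This set contains $x'$ and $x'\pm ae_k$. Hence
$$\operatorname{gap}(x',\nabla\Phi(x))\le t,\qquad\Delta_{ae_k}(x')\le2t.$$
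By strong convexity, there is a unique $y$ with $y/r+\nabla\Phi(y)=z$. It satisfies $\nabla\Phi(y)=p+(x'-y)/r$, so
$$\operatorname{gap}(x',\nabla\Phi(y))=\Phi(x')-\Phi(y)-p^T(x'-y)-\frac{\|x'-y\|^2}r\le\operatorname{gap}(x',p)\le3t,$$
where the last inequality uses (3.2). Two applications of (3.6) give
$$\rho(x,y)\le\rho(x',x)+\rho(x',y)\le\frac{n(3t+5t)}a=\frac\eta2.$$
Since $y$ depends only on $z$ and $r$, the claim follows.

If $p\in\partial_t\Phi(x)$ and $\|e\|=1$, then $p^Te\le\Phi(x+e)-\Phi(x)+t\le2L+2$. So the cells of all points in one ball of radius $r$ lie in one ball of radius $2L+4$. The covering hypothesis, with a further subdivision when $r<\epsilon$, now yields
$$\sum_{x\in A}r^m\operatorname{vol}\Omega(x,r)\le C\max(1,\epsilon/r)^n.\tag{3.7}$$

(iii) *We estimate the volume of a cell from below.* Let $u$ be a boundary point of $M$, and put $\omega(\lambda):=\operatorname{gap}(x+\lambda u,\nabla\Phi(x))$. Then $\omega$ is convex and nonnegative, $\omega(0)=0$, and $\omega(1)+\omega(-1)=t$. By [14, Section 23], the support function of $\partial_t\Phi(x)$ at $u$ is
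$$\inf_{\lambda>0}\frac{\Phi(x+\lambda u)-\Phi(x)+t}\lambda=\nabla\Phi(x)^Tu+\inf_{\lambda>0}\frac{\omega(\lambda)+t}\lambda .$$
The last quotient is at least $t\ge\omega(1)$ for $\lambda\le1$. By convexity it is at least $\omega(1)$ for $\lambda\ge1$ as well. Adding the same estimate for $-u$, we see that the support function of $\partial_t\Phi(x)-\partial_t\Phi(x)$ at $u$ is at least $t$. Therefore
$$\partial_t\Phi(x)-\partial_t\Phi(x)\supset tM^\circ\supset(t/\sqrt n)\,\mathcal E^\circ .$$

By Lemma 2.1, $\Omega(x,r)$ contains a translate of the sum of two ellipsoids with the same principal directions. Their semi-axes are $\frac12\min(a_i/r,1)$ and $ct/a_i$, respectively. It follows that
$$\operatorname{vol}\Omega(x,r)\ge c\prod_{i=1}^n\max\{\min(a_i/r,1),\ t/a_i\}.\tag{3.8}$$

(iv) *Finally, we choose the radius.* By (3.5), we can write $a_i=t^{1-\alpha_i}$ with $\alpha_i\in[0,\frac12]$. For $r=t^{1-\beta}$, the $i$-th factor in (3.8) equals $t^{\psi_\beta(\alpha_i)}$. The first factor is also at least $\theta/2$. With $\beta=\beta(x)$ given by Lemma 3.1, we obtain
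$$r^m\operatorname{vol}\Omega(x,r)\ge c\,\theta\,t^D.$$

Points of $A$ with the same pair $(t,\beta)$ have the same radius $r\ge t$. By (3.4) and (3.7), there are at most $C\theta^{-2n-1}t^{-D}$ such points. We sum over the $K+1$ values of $\beta$ and over the dyadic values of $t$ allowed by (3.4). Since $0<2D\le n-1$, the total is at most
$$C\theta^{-2n-1}(\theta^2\epsilon)^{-D}\le C\eta^{-3n}\epsilon^{-D}.\qquad\blacksquare$$

Consider the following class of functions with values in $[-1,1]$:
$$\mathcal W_\epsilon:=\big\{\xi\mapsto w^T\nabla_x\hat f(x,\xi,\epsilon)\ \big|\ x\in\mathfrak F(\epsilon)\cap\mathcal C,\ \|w\|=1\big\}.$$

**Corollary 3.1** *Let Assumptions 2.1 and 2.2 hold. For every probability measure $\nu$ and every $\eta\in(0,1]$, the class $\mathcal W_\epsilon$ contains an $\eta$-net in $L^1(\nu)$ of size at most $C\eta^{-4n}\epsilon^{-D}$, where $C$ depends only on $n$ and $L$.*

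**Proof.** Apply Theorem 3.1 to $\varphi(x,(\xi,i)):=\varphi_i(x,\xi,\epsilon)$, with $i$ uniform on $\{1,2\}$. The $L^1(\nu)$ distance between the gradients of $\hat f$ at $x$ and $y$ is then at most $2\rho(x,y)$. Combine a maximal $(\eta/4)$-separated subset of $\mathfrak F(\epsilon)\cap\mathcal C$ with an $(\eta/2)$-net of the unit sphere. ■

## 4 Sharp Bounds for Smoothing SAA Approach

### 4.1 Upper bounds for KKT residuals

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold.*

(i) *For $0<\tau<\delta<1$, there is a constant $C$, depending only on $n$, $L$ and $\tau$, such that for all $N$ and $\epsilon$,*
$$\operatorname{Prob}\{\mathcal R(N,\epsilon)>\delta\}\le C\epsilon^{-D}\big(1-(\delta-\tau)^2\big)^{N/2}.$$

(ii) *If $\epsilon_N\to0$ and $\ln(1/\epsilon_N)=o(N)$, then for every $\tau>0$,*
$$\operatorname{Prob}\Big\{\mathcal R(N,\epsilon_N)>(1+\tau)\sqrt{2D\ln(1/\epsilon_N)/N}\Big\}\to0.$$

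**Proof.** (i) Let $x\in\mathcal C$ be a KKT point of (1.3) with $\operatorname{res}_\epsilon(x)>\delta$. By separation, there is a unit vector $w$ such that $w^T\mathbb E[\nabla_x\hat f]>\delta$ and $w^T\zeta\ge0$ for all $\zeta\in\mathcal N_\epsilon(x)$. Hence some $W\in\mathcal W_\epsilon$ satisfies
$$\mathbb EW>\delta,\qquad\mathbb E_NW\le0.\tag{4.1}$$

We use a large second sample, as in Devroye [6]. Let $k:=1+\lceil32/\tau^2\rceil$, and extend the sample to size $kN$. Fix a first sample and a function $W$ for which (4.1) holds. By Chebyshev's inequality, the average of $W$ over the new points is at least $\delta-\tau/4$ with probability at least $1/2$. In that case
$$\mathbb E_{kN}W\ge\delta-\tau/2,\qquad\mathbb E_NW\le0.\tag{4.2}$$
It is therefore enough to bound the probability that (4.2) holds for some $W\in\mathcal W_\epsilon$.

Condition on the unordered extended sample. Apply Corollary 3.1 to its empirical measure, with $\eta:=\tau/(8k)$. If (4.2) holds, some member $W'$ of the net satisfies $\mathbb E_NW'\le\tau/8$ and $\mathbb E_{kN}W'\ge\delta-5\tau/8$. The function $W'':=(W'-\tau/8)/(1+\tau/8)$ then satisfies
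$$|W''|\le1,\qquad\mathbb E_{kN}W''\ge\delta-\tau,\qquad\mathbb E_NW''\le0.$$

Conditionally, the first $N$ points are a sample without replacement. We use Lemma 2.2(i) and the inequality $e^{-\lambda s}\le\cosh\lambda-s\sinh\lambda$ for $|s|\le1$. For each member of the net with $\mathbb E_{kN}W''\ge\delta-\tau$, the conditional probability of $\mathbb E_NW''\le0$ is thus at most
$$\inf_{\lambda>0}\big(\cosh\lambda-(\delta-\tau)\sinh\lambda\big)^N=\big(1-(\delta-\tau)^2\big)^{N/2}.$$
A union bound over the net proves (i).

(ii) Write $\epsilon=\epsilon_N$ and $\delta_N:=\sqrt{2D\ln(1/\epsilon)/N}$. Inserting the multipliers of (1.3) into (1.2) gives
$$\mathcal R(N,\epsilon)\le\sup_{W\in\mathcal W_\epsilon}|\mathbb E_NW-\mathbb EW|.$$
Fix $\eta\in(0,1]$, and take the net of Corollary 3.1 for the law of $\xi$. By Lemma 2.2(i), the probability that some member of this net has deviation above $(1+\tau/2)\delta_N$ is at most $C\eta^{-4n}\epsilon^{D\tau}$, which tends to zero.

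The remaining error is a deviation over the class
$$\mathcal U:=\{W-W'\mid W,W'\in\mathcal W_\epsilon,\ \mathbb E|W-W'|\le\eta\}.$$
This class is pointwise measurable, since it depends continuously on finite-dimensional parameters. As $|W-W'|^2\le2|W-W'|$, Corollary 3.1 shows that Lemma 2.2(ii) applies with $\sigma^2=2\eta$, $A=C/\epsilon$ and $v=16n$. Because $\delta_N\to0$, we obtain
$$\limsup_{N\to\infty}\ \delta_N^{-1}\,\mathbb E\sup_{U\in\mathcal U}|\mathbb E_NU-\mathbb EU|\le C\sqrt\eta,$$
with $C$ independent of $\eta$. By Markov's inequality, the upper limit of the probability in (ii) is at most $C\sqrt\eta/\tau$. Letting $\eta\to0$ completes the proof. ■

Suppose that the only constraints are affine equations, left unchanged by the smoothing, whose solution set has dimension $m\ge2$. The residual is then the norm of the gradient of the restricted objective. We may therefore work in $R^m$ and use the exponent $D(m,m)=(m-1)/2$. We next show that no such improvement is possible for Lipschitz equations.

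### 4.2 A problem attaining the bounds

**Theorem 4.2** *Let $1\le m\le n-1$. There is a problem (1.1) with $\mathcal X=R^n$, no inequalities and $q=n-m$ equations that has the following properties.*

- *The vector $\xi$ is uniform on $[0,1]^n$. The function $f$ is Lipschitz in $(x,\xi)$, and is convex and 1-Lipschitz in $x$.*
- *The map $h$ is Lipschitz, and the JCQ holds everywhere.*
- *The convolution smoothings satisfy Assumptions 2.1 and 2.2 with $\mathcal C=B(1)$.*

*For these smoothings, the following statements hold.*

(i) *For $0<\delta<\delta+\tau<1$, there are $c,\epsilon_0>0$ such that for all $N$ and all $\epsilon\le\epsilon_0$,*
$$\operatorname{Prob}\{\mathcal R(N,\epsilon)>\delta\}\ge c\min\Big\{1,\ \epsilon^{-D+\tau}\big(1-(\delta+\tau)^2\big)^{N/2}\Big\}.$$

(ii) *If $\epsilon_N\to0$ and $\ln(1/\epsilon_N)=o(N)$, then*
$$\frac{\mathcal R(N,\epsilon_N)}{\sqrt{2D\ln(1/\epsilon_N)/N}}\to1\quad\text{in probability}.$$

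*Both statements remain true if $\mathcal R$ counts only those KKT points that are local minimizers of (1.3).*

**Proof.** Write $x=(y,z)\in R^{n-1}\times R$ and $k(i):=\lceil i/m\rceil$. The index $j$ runs over the integers $j\ge j_0$, where $j_0$ is sufficiently large in terms of $n$.

(I) *The sites.* Put
$$t_j:=4^{-j2^n},\qquad\lambda_j:=j^{-3},\qquad b_j:=\lambda_j^2t_j/20 .$$
For fixed $j$ and $0\le k\le n$, let $a_k:=t_j^{1-2^{-k}}$. Then $a_0=1$ and $a_k^2=t_ja_{k-1}$. The ratio $a_{k-1}/a_k=t_j^{-2^{-k}}$ is an integer divisible by four. Define
$$\mathcal G_j:=\prod_{i=1}^{n-1}\Big(a_{k(i)}\mathbb Z\cap\big[0,\tfrac14a_{k(i)-1}\big)\Big),\qquad Q_j(y):=\sum_{i=1}^{n-1}\frac{y_i^2}{a_{k(i)-1}} .$$
On $\mathcal G_j$, the partial derivatives of $Q_j$ lie in $[0,\frac12]$. Also,
$$|\mathcal G_j|=4^{1-n}t_j^{-D},\qquad Q_j(\gamma-\gamma')\ge t_j\quad\text{for distinct }\gamma,\gamma'\in\mathcal G_j.\tag{4.3}$$

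For $\gamma\in\mathcal G_j$, we call $v:=e_1/j+\lambda_j\gamma$ a *site of order $j$*, and we write $\bar v:=(v,0)\in R^n$. To this site we attach the affine function
$$\ell_v(y):=\frac{2y_1}j-\frac1{j^2}+\lambda_j^2Q_j(\gamma)+\lambda_j\nabla Q_j(\gamma)^T(y-v).$$
Its gradient $p_v=2e_1/j+\lambda_j\nabla Q_j(\gamma)$ has norm at most $3/j$.

We claim that distinct sites $v$ and $v'$, of orders $j$ and $j'$, satisfy
$$\ell_v(v)-\ell_{v'}(v)\ge20\max(b_j,b_{j'}).\tag{4.4}$$
If $j=j'$, the left side equals $\lambda_j^2Q_j(\gamma-\gamma')$, and (4.3) applies. Otherwise, put $d:=|1/j-1/j'|$. Then
$$d\ge\tfrac12\min(j,j')^{-2},\qquad\max(\lambda_j,\lambda_{j'})\le2d/j_0.\tag{4.5}$$
Direct substitution gives $\ell_v(v)-\ell_{v'}(v)=d^2+O(d^2/j_0)\ge d^2/2$. Together with (4.5), this implies (4.4).

(II) *The objective.* For a site $v$ with grid point $\gamma$, let $\kappa_v\in\mathbb Z^n$ have entries $\gamma_i/a_{k(i)}$ for $i<n$ and last entry $1$. Put
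$$\zeta_v(\xi):=4\operatorname{dist}(\kappa_v^T\xi,\mathbb Z)-1 .$$
For distinct sites of the same order, $\kappa_v$ and $\kappa_{v'}$ are linearly independent. Hence $(\kappa_v^T\xi,\kappa_{v'}^T\xi)$ modulo one is uniform on the two-dimensional torus. The variables $\zeta_v$ of any one order are thus pairwise independent and uniform on $[-1,1]$.

Let $s_v:=\sqrt{1-\|p_v\|^2}$, and define
$$f(x,\xi):=\sup_{j\ge j_0}\ \max_{v\text{ of order }j}\ \big\{\ell_v(y)+s_v|z-b_j\zeta_v(\xi)|\big\}.$$
Each term is convex and 1-Lipschitz in $x$, and the terms are uniformly bounded at $x=0$. Their Lipschitz constants in $\xi$ are at most $4b_j\|\kappa_v\|\le Cb_jt_j^{-1/2}\le C$. So $f$ has the stated properties, and Assumption 2.1 holds.

At $\bar v$, inequality (4.4) shows that the term of $v$ exceeds every other term by at least $19b_j$. Therefore
$$f(x,\xi)=\ell_v(y)+s_v|z-b_j\zeta_v(\xi)|\qquad\text{for }x\in B(\bar v,4b_j).\tag{4.6}$$

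(III) *The constraints.* Define linear maps $P:R^n\to R^{n-m}$ and $\pi:R^n\to R^m$ by
$$Px:=(y_{m+1},\dots,y_{n-1},z),$$
$$(\pi x)_1:=z+\sum_{i\equiv1\ (\mathrm{mod}\ m)}y_i,\qquad(\pi x)_l:=\sum_{i\equiv l\ (\mathrm{mod}\ m)}y_i\quad(2\le l\le m).$$
The pair $(\pi,P)$ is an isomorphism of $R^n$.

Consider $\gamma-\gamma'$ for two points of $\mathcal G_j$, and fix a residue class modulo $m$. If the first nonzero entry in this class has $k(i)=k$, its modulus is at least $a_k$. The moduli of the later entries in the class sum to at most $\frac14(a_k+a_{k+1}+\cdots)\le a_k/3$. Hence, for $\gamma\ne\gamma'$,
$$\|\pi(\gamma-\gamma',0)\|_\infty\ge\tfrac23\|\gamma-\gamma'\|_\infty\ge\tfrac23t_j .$$
For sites of different orders, (4.5) gives $\|\pi(\bar v-\bar v')\|\ge d/2$ and $\|v-v'\|\le2d$. With $r_j:=4\|\pi\|b_j$, all pairs of distinct sites therefore satisfy
$$\|v-v'\|\le C\|\pi(\bar v-\bar v')\|,\qquad\|\pi(\bar v-\bar v')\|\ge2(r_j+r_{j'}).\tag{4.7}$$

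For each site, consider the $m$-dimensional subspace
$$V_v:=\{(y,z)\mid y_i=0\text{ for }i>m,\ \ p_v^Ty=0\}.$$
On $V_v$ we have $|y_1|\le\sum_{i=2}^m|y_i|$ and $\pi x=(y_1+z,y_2,\dots,y_m)$. So $\pi|_{V_v}$ is invertible, and the maps $T_v:=P(\pi|_{V_v})^{-1}$ are uniformly bounded. On the ball $B(\pi\bar v,r_j)\subset R^m$, define
$$\Gamma(u):=P\bar v+T_v(u-\pi\bar v).$$
By (4.7), these balls are disjoint and $\Gamma$ is Lipschitz on their union. Extend $\Gamma$ componentwise to a Lipschitz map on $R^m$, and set
$$h(x):=Px-\Gamma(\pi x).$$

On $\ker\pi$, every matrix in $\partial h(x)$ agrees with $P$, which maps $\ker\pi$ onto $R^q$. Hence the JCQ holds everywhere. The convolution smoothing has the form $\hat h(x,\epsilon)=Px-\Gamma_\epsilon(\pi x)$, where $\Gamma_\epsilon$ is an average of translates of $\Gamma$. The sets $\mathfrak F(\epsilon)$ are thus uniformly Lipschitz graphs over $R^m$, and Assumption 2.2 holds. Finally, on $B(\bar v,4b_j)$ the map $h$ is affine, vanishes at $\bar v$, and has a Jacobian with kernel $V_v$.

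(IV) *The KKT points.* For small $\epsilon$, let $j$ be the largest index with $b_j\ge\epsilon\ln(1/\epsilon)$, and write $b:=b_j$. The ratios $b_j/b_{j+1}$ are bounded and $j\le C\ln(1/\epsilon)$, so $t_j\le C\epsilon\ln^7(1/\epsilon)$. As $\epsilon\to0$, we therefore have
$$J:=|\mathcal G_j|\ge\epsilon^{-D+o(1)},\qquad\epsilon/b\to0,\qquad s:=\min_{v\text{ of order }j}s_v\to1.\tag{4.8}$$

Let $\vartheta(u):=\int\operatorname{sign}(u-\epsilon w_n)\chi(w)\,dw$. This function is continuous and nondecreasing, and it equals $\operatorname{sign}u$ for $|u|\ge\epsilon$.

Take a site $v$ of order $j$ and a point $x=(v,z)$ with $|z|\le2b$. Near $x$ we have $\hat h=h$. Hence $x$ is feasible and $\mathcal N_\epsilon(x)=V_v^\perp$. By (4.6),
$$\nabla_x\hat f(x,\xi,\epsilon)=\big(p_v,\ s_v\vartheta(z-b\zeta_v(\xi))\big).$$
Since $(p_v,0)\in V_v^\perp$ and $e_n\in V_v$, the point $x$ is a KKT point of (1.3) if and only if $\mathbb E_N[\vartheta(z-b\zeta_v)]=0$. Such a point is a local minimizer, because the objective is convex and the feasible set is affine near $x$. Its residual is
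$$\operatorname{res}_\epsilon(x)=s_v\,\big|\mathbb E[\vartheta(z-b\zeta_v)]\big|.$$
The expectation here is nondecreasing in $z$ and equals $z/b$ for $|z|\le b-\epsilon$.

For $0<\sigma\le1-\epsilon/b$, consider the event
$$\mathcal A_v:=\big\{\mathbb E_N[\vartheta(b\sigma-b\zeta_v)]\le0\big\}.$$
Since $\vartheta(2b-b\zeta_v)=1$, this event produces a KKT point with $z\in[b\sigma,2b]$. The residual of that point is at least $s\sigma$.

The $J$ events $\mathcal A_v$ are pairwise independent and have a common probability $p$. The number of them that occur has mean $Jp$ and second moment at most $Jp+(Jp)^2$. By the Cauchy-Schwarz inequality,
$$\operatorname{Prob}\{\mathcal R(N,\epsilon)\ge s\sigma\}\ge\frac{Jp}{1+Jp}.\tag{4.9}$$

(V) *The probabilities.* For (i), take $\sigma:=\delta+\tau/3$ and $\sigma':=\delta+2\tau/3$. For small $\epsilon$, (4.8) gives $s\sigma>\delta$, $\sigma+\epsilon/b\le\sigma'$ and $J\ge\epsilon^{-D+\tau}$. The event $\mathcal A_v$ occurs whenever at least half of the values $\zeta_v(\xi^i)$ exceed $\sigma'$. Thus
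$$p\ge\binom N{\lceil N/2\rceil}\Big(\frac{1-\sigma'}2\Big)^{\lceil N/2\rceil}\Big(\frac{1+\sigma'}2\Big)^{\lfloor N/2\rfloor}\ge\frac{c\,(1-\sigma'^2)^{N/2}}{N+1}\ge c\big(1-(\delta+\tau)^2\big)^{N/2}.$$
Now (4.9) proves (i).

For (ii), fix $\tau\in(0,1)$ and take $\sigma:=(1-\tau)\sqrt{2D\ln(1/\epsilon_N)/N}$. Then $\sigma\to0$ and $N\sigma^2\to\infty$. The variable $\vartheta(b\sigma-b\zeta_v)$ has mean $\sigma$, and it equals $\pm1$ except with probability at most $\epsilon_N/b$. Its variance therefore tends to one. Lemma 2.2(iii) gives
$$p\ge\epsilon_N^{\,D(1-\tau)^2+o(1)},$$
so $Jp\to\infty$ by (4.8). Since $s\to1$ and $\tau$ is arbitrary, (4.9) proves the lower estimate in (ii). The upper estimate is Theorem 4.1(ii). ■

The problem just constructed depends only on $m$ and $n$, so it serves for all the sequences $\epsilon_N$ in (ii). With the choice $\epsilon_N=1/N$ from the numerical test in [11], its largest residual is asymptotic in probability to $\sqrt{2D\ln N/N}$.

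Part (i) shows that no bound of the form $C(\delta)e^{-N\beta(\delta)}$ with $\beta(\delta)>0$ holds for KKT residuals uniformly in $\epsilon$. Taking $N$ proportional to $\ln(1/\epsilon)$ shows further that no smaller number can replace $D$ in Theorem 4.1(i).

## 5 Applications to SMPEC

The constraints of Theorem 4.2 oscillate at infinitely many scales. We now show that the terms $\frac14,\frac18,\dots$ of (1.4) disappear for a class of stochastic mathematical programs with equilibrium constraints (SMPEC).

Let $G,H:R^n\to R^q$ be affine, with $m:=n-q\ge1$, and consider
$$\min\ \mathbb E[f(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X,\ \ 0\le G(x)\perp H(x)\ge0.\tag{5.1}$$
Unlike [11, Section 5], we take the constraints to be known and sample only the objective. We use the same Fischer-Burmeister smoothing,
$$\hat h_i(x,\epsilon):=G_i(x)+H_i(x)-\sqrt{G_i(x)^2+H_i(x)^2+\epsilon^2}.$$

**Theorem 5.1** *Let Assumption 2.1 hold. Suppose that choosing one of $\nabla G_i$ and $\nabla H_i$ for each $i$ always gives $q$ linearly independent vectors. Then both conclusions of Theorem 4.1 hold for (5.1) with $m/2$ in place of $D$. The constant now depends also on $G$, $H$ and $\mathcal C$.*

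**Proof.** It is enough to prove the estimate of Theorem 3.1 for $S=\mathfrak F(\epsilon)\cap\mathcal C$ with the exponent $m/2$. The arguments that follow that theorem then apply unchanged.

The equation $\hat h_i=0$ implies $G_i,H_i>0$ and $2G_iH_i=\epsilon^2$. Hence $0<\min(G_i,H_i)\le\epsilon$. By linear independence, $\mathfrak F(\epsilon)$ lies within distance $C\epsilon$ of a union of $2^q$ affine subspaces of dimension $m$. It therefore lies within distance $\eta\epsilon/(4L)$ of at most $C\eta^{-q}$ translates of these subspaces. Moving a point by this distance changes it by at most $\eta/4$ in the pseudometric $\rho$.

Fix one translate, and let $\Pi$ be the orthogonal projection onto its direction space. Put
$$Z(x):=x+\Pi\int\nabla_x\varphi(x,\xi)\,d\nu(\xi).$$
The gradient of a convex function is co-coercive when it is Lipschitz. So, for $x$ and $y$ in the translate,
$$\rho(x,y)^2\le\frac L\epsilon\int\big(\nabla_x\varphi(x,\xi)-\nabla_x\varphi(y,\xi)\big)^T(x-y)\,d\nu(\xi)\le\frac L{4\epsilon}\|Z(x)-Z(y)\|^2.$$
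The relevant values of $Z$ lie in a bounded subset of an $m$-dimensional affine space. Each translate thus contributes at most $C(\eta\sqrt\epsilon)^{-m}$ points of $A$, and $|A|\le C\eta^{-n}\epsilon^{-m/2}$. ■

For $q\ge2$ we have $m/2<D(m,n)$. These constraints therefore admit a strictly better bound than general Lipschitz equations with a feasible set of the same dimension.

## 6 Conclusions

Under Assumptions 2.1 and 2.2, the KKT points of the smoothed SAA problem satisfy the KKT conditions of the smoothed true problem with an error governed by $D=\sum_{i<n}2^{-\lceil i/m\rceil}$. For every $m<n$, one problem with a convex integrand and Lipschitz equations satisfying the JCQ attains this exponent under convolution smoothing. So $D$ is the optimal power of $1/\epsilon$ in the exponential bound, and $\sqrt{2D}$ is the optimal constant in the rate $\sqrt{\ln(1/\epsilon_N)/N}$. We have not determined the exact exponent for complementarity constraints, nor the effect of sampling the constraints.

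## References

[1] Areces, F., Duchi, J. and Sommers, M., *Finding a stationary point of a stochastic convex problem*, arXiv:2607.06883, 2026.

[2] Arya, S., da Fonseca, G.D. and Mount, D.M., *Polytope approximation and the Mahler volume*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2012, 29–42.

[3] Bronshtein, E.M. and Ivanov, L.D., *The approximation of convex sets by polyhedra*, Siberian Mathematical Journal, 16 (1975), 852–853.

[4] Chernozhukov, V., Chetverikov, D. and Kato, K., *Gaussian approximation of suprema of empirical processes*, Annals of Statistics, 42 (2014), 1564–1597.

[5] Davis, D. and Drusvyatskiy, D., *Graphical convergence of subgradients in nonconvex optimization and learning*, Mathematics of Operations Research, 47 (2022), 209–231.

[6] Devroye, L., *Bounds for the uniform deviation of empirical measures*, Journal of Multivariate Analysis, 12 (1982), 72–79.

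[7] Dudley, R.M., *Metric entropy of some classes of sets with differentiable boundaries*, Journal of Approximation Theory, 10 (1974), 227–236.

[8] Hoeffding, W., *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, 58 (1963), 13–30.

[9] Kornowski, G., Liu, D. and Talwar, K., *Improved sample complexity for private nonsmooth nonconvex optimization*, arXiv:2410.05880, 2024.

[10] Ledoux, M. and Talagrand, M., Probability in Banach Spaces, Springer, Berlin, 1991.

[11] Lin, G.H., Luo, M.J. and Zhang, J., *Smoothing and SAA method for stochastic programming problems with non-smooth objective and constraints*, Journal of Global Optimization, 66 (2016), 487–510.

[12] Mei, S., Bai, Y. and Montanari, A., *The landscape of empirical risk for nonconvex losses*, Annals of Statistics, 46 (2018), 2747–2774.

[13] Minty, G.J., *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal, 29 (1962), 341–346.

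[14] Rockafellar, R.T., Convex Analysis, Princeton University Press, Princeton, 1970.

[15] Ruan, F., *On the uniform convergence of subdifferentials in stochastic optimization and learning*, arXiv:2405.10289, 2024.

[16] Schneider, R., Convex Bodies: The Brunn-Minkowski Theory, 2nd edition, Cambridge University Press, Cambridge, 2014.

[17] Tian, L. and Royset, J.O., *Failure of uniform laws of large numbers for subdifferentials and beyond*, arXiv:2511.16568, 2025.

[18] Tian, L. and Royset, J.O., *Lipschitzian SLLNs for random functions*, arXiv:2607.20411, 2026.

[19] Xu, H.F. and Zhang, D.L., *Smooth sample average approximation of stationary points in nonsmooth stochastic optimization and applications*, Mathematical Programming, 119 (2009), 371–401.
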